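# Joint Activity Detection and Channel Estimation with Many Antennas: Location, Width and Shape of the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas must find the $S$ active devices among $N$ and estimate their channels from signature sequences of length $L$. We determine the probability that mixed $\ell_1/\ell_2$-norm minimization succeeds in the noiseless complex system, where all antennas see the same Gaussian signature matrix. Let $\rho=S/N$ stay away from $0$ and $1$. Under Rayleigh fading, the success probability is an explicit Gaussian distribution function of $L$, up to an error $O(\min\{M,N\}^{-1/20})$. No relation between $M$ and $N$ is assumed. The center exceeds the statistical-dimension prediction of Jiang, Shi, Zhang and Letaief by $(2-3\rho+2\rho^2)/(4\rho)$ symbols, and the variance is $(1-\rho)(2-\rho)+(1-\rho)^2S/M$. The width of the transition therefore has a positive limit as the array grows. We also obtain the transition law for fixed channels of large effective rank.

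**Index Terms:** massive connectivity, massive MIMO, multiple measurement vectors, phase transitions, normal approximation.

## I. Introduction

A base station in an Internet of Things (IoT) network may serve thousands of devices, of which only some transmit in a given coherence block. The block is too short for orthogonal signatures. The base station must instead use the sparsity of the traffic to detect devices and estimate channels together. Each signature symbol displaces a data symbol, so the shortest workable length matters.

Jiang, Shi, Zhang and Letaief [1] studied this question for mixed-norm minimization. Their main result, [1, Theorem 2], places the transition from failure to success at a normalized statistical dimension, within a window of order $\sqrt{N/M}$. They conclude that the window closes as $M\to\infty$. This paper finds the location, width and shape of the transition for large arrays, and shows that the window stays open.

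### A. Related Work

For a uniformly oriented null space, Amelunxen et al. [2] located the transition at the statistical dimension, and Goldstein, Nourdin and Peccati [3] proved that its profile is Gaussian. This covers block-sparse vectors measured by an unstructured matrix, whose threshold tends to $\rho(2-\rho)$ for long blocks [4], [5]. The same theory was applied to a shared matrix in [6] and [1], but its hypothesis fails there (Section II-B). Dey and Donoho [7] give extensive numerical evidence that the block-sparse curve still describes the shared model to first order.

For a shared matrix, sufficient conditions for recovery appear in [8], and support recovery thresholds in [9]. Matrix-valued message passing [10] and the matrix min–max comparisons of Ghane, Malik and Hassibi [11] and Bosch [12] describe normalized optimal values. They keep the number of columns fixed and work at leading order, which corresponds to resolving $L$ up to $o(N)$. For $M=1$, Chen et al. [13] prove the complex first-order threshold for a wide class of matrices. We know of no earlier result that gives the width or profile for the shared model, or its threshold when $M$ is comparable to $N$ or larger.

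Our proof borrows several ideas. Least-squares dual certificates are standard [8]. Appendix D uses Bolthausen's conditioning method [14] in its form for invariant matrices [15], divergence-free nonlinearities [16], and martingale increments as in [17]. Nonasymptotic Gaussian representations of iterates appear in [18]. Fitting the clipped and thresholded parts of a Gaussian to complementary subspaces is also done in [13]. The weighted representation of the mixed norm in Appendix A is classical; see, e.g., [19].

### B. Applications in IoT Systems

The results give the asymptotic signature length needed for a prescribed outage probability, whatever the large-scale fading coefficients. They also show when extra antennas stop helping: once $M\gg S$, both the location and the width have reached their limits. The result for fixed channels applies to line-of-sight deployments whose channel directions are well spread.

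### C. Contributions

- Theorem 1 gives the transition law under Rayleigh fading, uniformly in $M$ and $N$. When $M$ is at least of order $N$, it determines the center to within $o(1)$ symbols.
- Theorem 2 treats fixed channels. It shows how correlations between channel directions move and widen the transition.
- Both theorems concern the complex system itself, with no real surrogate.

The bounds are informative only when $\min\{M,N\}$ is large, and their exponents are not optimized. We do not treat noise or very small outage probabilities.

*Notations.* Lowercase $x_j$ is the $j$th row of $X$, and $\|X\|_{2,1}=\sum_j\|x_j\|$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. We write $D_u=\operatorname{diag}(u)$, and $\Phi$ is the standard normal distribution function. The row $g\in\mathbb C^M$ has independent $\mathcal{CN}(0,1/M)$ entries. We fix $\rho_0>0$ and assume $\rho\in[\rho_0,1-\rho_0]$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\rho_0$. Auxiliary symbols are local to each appendix.

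## II. System Model and Problem Formulation

### A. System Model

The signature matrix $Q\in\mathbb C^{L\times N}$ has independent $\mathcal{CN}(0,1)$ entries. The matrix $\Theta_0\in\mathbb C^{N\times M}$ is independent of $Q$. Its $S$ nonzero rows, which we list first, are the active channels. The base station observes $Q\Theta_0$ and solves
$$
\mathscr P:\qquad \text{minimize }\|\Theta\|_{2,1}\quad\text{subject to }Q\Theta=Q\Theta_0 .
$$
We say that $\mathscr P$ *succeeds* if $\Theta_0$ is its unique solution.

Let $U\in\mathbb C^{S\times M}$ consist of the active rows, each scaled to unit norm. By *Rayleigh fading* we mean that the rows of $U$ are independent and uniform on the unit sphere. This includes independent channels $\mathcal{CN}(0,\alpha_iI)$ with arbitrary gains $\alpha_i>0$.

### B. Problem Analysis

The signature length predicted by [1, Theorem 2 and Proposition 1] is $N\delta_M(\rho)$, where
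$$
\delta_M(\rho)=\min_{\tau\ge0}\Big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(\|g\|-\tau)_+^2\Big\}. \tag{1}
$$
The derivation replaces $Q$ by a real Gaussian matrix $\bar Q$ and applies the kinematic formula of [2] to $\{Z:\bar QZ=0\}$. For $M\ge2$ this subspace consists of $M$ copies of one null space, so it is not uniformly oriented.

The gap affects the conclusion. Appending zero columns to a fixed signal increases $M$ and leaves the success event unchanged. A window of order $\sqrt{N/M}$ for every fixed signal would thus force the success probability to be $0$ or $1$ at all lengths but one. Yet both outcomes have positive probability whenever $S<L<N$. We therefore analyze $\mathscr P$ directly.

## III. Precise Phase Transition Analysis

### A. Optimality Condition and Convex Geometry

Let $S<L<N$ and put
$$
n=N-S,\qquad d=L-S,\qquad p=N-L,\qquad \beta=d/n .
$$
The null space of $Q$ has the law of the column space of $\binom{K_0}{K}$, where $K_0\in\mathbb C^{S\times p}$ and $K\in\mathbb C^{n\times p}$ are independent standard complex Gaussian matrices. We work in this representation. Define
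$$
\Omega=(K^*K)^{-1},\quad H=K_0^*U,\quad T=\operatorname{tr}H^*\Omega H,\quad Y=\sqrt{n/T}\,K\Omega H, \tag{2}
$$
and $P=I-K\Omega K^*$. Then $P$ is a projection of rank $d$, $PY=0$ and $\|Y\|^2=n$. Replacing $K$ by $OK$, with $O$ unitary, sends $(Y,P)$ to $(OY,OPO^*)$ and fixes $T$.

For any orthogonal projection $P$ and any $Y\ne0$ with $PY=0$, set
$$
a(Y,P)=\max\{\langle X,Y\rangle:PX=0,\ \|X\|_{2,1}\le1\},\qquad
\Delta(Y,P)=n-\frac{\|Y\|^2}{a(Y,P)^2}.
$$
Taking $X$ proportional to $Y$ gives $a\ge\|Y\|/\sqrt n$. Rescaling $Y$ does not change $\Delta$.

**Lemma 1 (Optimality Condition).** *Problem $\mathscr P$ succeeds if $T+\Delta<n$ and fails if $T+\Delta>n$.*

*Proof.* The derivative of $\|\cdot\|_{2,1}$ at $\Theta_0$ in the feasible direction $-\binom{K_0}{K}Z$ is
$$
\|KZ\|_{2,1}-\langle H,Z\rangle=\|KZ\|_{2,1}-\sqrt{T/n}\,\langle Y,KZ\rangle .
$$
It is positive for all $Z\ne0$ if $Ta^2<n$, and negative for some $Z$ if $Ta^2>n$. ∎

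Here $T$ is the squared norm of the least-squares dual certificate on the inactive rows. The correction $\Delta$ is the cost of bounding every row of the certificate, and not only their mean square.

### B. Phase Transition for Massive IoT Connectivity

**Theorem 1 (Phase Transition under Rayleigh Fading).** *Put*
$$
L_0=N\delta_M(\rho)+\frac{2-3\rho+2\rho^2}{4\rho},\qquad
\sigma_0^2=(1-\rho)(2-\rho)+(1-\rho)^2\frac SM .
$$
*Under Rayleigh fading, for all $L$, $M$ and $N$,*
$$
\left|\mathbb P\{\mathscr P\text{ succeeds}\}-\Phi\Big(\frac{L-L_0}{\sigma_0}\Big)\right|\le C\min\{M,N\}^{-1/20}.
$$

*Proof.* See Appendix A. ∎

In the form used in [1], for $2C\min\{M,N\}^{-1/20}\le\eta<1$,
$$
\begin{aligned}
L\ge L_0+\sigma_0\sqrt{2\log(1/\eta)}&\ \Longrightarrow\ \mathbb P\{\mathscr P\text{ succeeds}\}\ge1-\eta,\\
L\le L_0-\sigma_0\sqrt{2\log(1/\eta)}&\ \Longrightarrow\ \mathbb P\{\mathscr P\text{ succeeds}\}\le\eta .
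\end{aligned}
$$
For $1\ll M\ll N$, this proves the location and the order of the width predicted in [1], and supplies the exact constant in the width.

For larger arrays the picture changes. Let $N\to\infty$, $S/N\to\rho$, $S/M\to\alpha\in[0,\infty)$ and $L-S(2-S/N)\to x$. By Theorem 1 and (4) below,
$$
\mathbb P\{\mathscr P\text{ succeeds}\}\longrightarrow
\Phi\left(\frac{x-\big(2-3\rho+2\rho^2+(1-\rho)^2\alpha\big)/(4\rho)}{\sqrt{(1-\rho)(2-\rho)+(1-\rho)^2\alpha}}\right).
$$
For $\rho=0.1$ and $\alpha=0$, the shift is $4.3$ symbols and the standard deviation is about $1.31$. At the length predicted in [1], the limiting success probability is then about $5\times10^{-4}$.

**Theorem 2 (Phase Transition for Fixed Channels).** *Fix $\Theta_0$. Let $\nu=\|U^*U\|^2/S$, $r=S/\|U\|_{\rm op}^2$, and*
$$
b(\nu)=\frac{1-\rho+\rho^2+(1-\rho)^2\nu}{4\rho},\qquad \sigma(\nu)^2=(1-\rho)+(1-\rho)^2\nu .
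$$
*Then, for all $L$,*
$$
\left|\mathbb P\{\mathscr P\text{ succeeds}\}-\Phi\Big(\frac{L-S(2-\rho)-b(\nu)}{\sigma(\nu)}\Big)\right|\le CNr^{-6/5}.
$$

*Proof.* See Appendix A. ∎

The error vanishes when the effective rank $r$ is much larger than $N^{5/6}$. Since $\nu=1+S^{-1}\sum_{i\ne j}|u_iu_j^*|^2$, orthogonal channels give the earliest and narrowest transition in this class.

### C. Computing the Two Terms

From now on $\beta\in[\rho_0/2,1-\rho_0/2]$ and $N\ge C$. The fluctuations come from $T$.

**Proposition 1 (Least-Squares Term).** *For fixed $U$, the quantities in (2) satisfy the following.*

*(i) $\mathbb ET=Sp/d$ and $\operatorname{Var}T=\frac{np}{d^3-d}S(\nu+S/d)$. The distribution function of the standardized $T$ is uniformly within $CN^{-1/2}$ of $\Phi$.*

*(ii) With probability at least $1-CN^{-1/2}$, we have $\|Y\|_{\rm op}\le C\|U\|_{\rm op}$ and*
$$
\frac{\|Y^*Y\|^2}{n}=\Big(\frac{n\nu}{S}+\frac1{\beta(1-\beta)}\Big)\big(1+O(N^{-1/4})\big).
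$$

*(iii) Under Rayleigh fading, let $m=\min\{M,N\}$. With probability at least $1-Cm^{-1/2}$, we have $\|U\|_{\rm op}^2\le CN/m$ and $|\nu-1-S/M|\le2M^{-1/2}$. If $M\le n^{5/6}$, the same event also gives $\|MY^*Y/n-I\|_{\rm op}\le C\sqrt{M/n}$.*

*Proof.* See Appendix B. ∎

Call $(Y,P)=(OY_0,OP_0O^*)$ an *$r$-regular pair* if $O$ is Haar unitary, $P_0$ is a fixed projection of rank $d$, and $Y_0$ is fixed with
$$
P_0Y_0=0,\qquad \|Y_0\|^2=n,\qquad \|Y_0\|_{\rm op}^2\le n/r .
$$
Necessarily $r\le n$.

**Proposition 2 (Leading Term of the Correction).** *For an $r$-regular pair with $r\ge C$, with probability at least $1-Cr^{-1/5}$,*
$$
\Delta=\frac{\|Y^*Y\|^2/n-1}{4\beta}+O(nr^{-6/5}).
$$

*Proof.* See Appendix C. ∎

For slowly growing $M$, this error is much larger than the width $\sqrt{n/M}$, so $\Delta$ is needed to all orders in $1/M$. Let $\mu(\tau)=\mathbb E(\|g\|-\tau)_+$. Define $\tau=\tau(\beta)$ and $h_M$ by
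$$
\mathbb E\big[\|g\|\min\{\|g\|,\tau\}\big]=1-\beta,\qquad
h_M(\beta)=1-\frac{(1-\beta)\mu(\tau)}{\beta\tau}. \tag{3}
$$

**Proposition 3 (The Correction to All Orders).** *Let $C\le M\le n^{5/6}$. Let $Y$ have $n$ independent rows distributed as $g$. Given $Y$, let $P$ be uniform among the rank-$d$ projections with $PY=0$. With probability at least $1-CM^{-1/20}$,*
$$
\Delta(Y,P)=nh_M(\beta)+O\big(M^{-1/20}\sqrt{n/M}\big).
$$

*Proof.* See Appendix D. ∎

We record some expansions. The chi distribution gives $\bar g:=\mathbb E\|g\|=1-1/(8M)+O(M^{-2})$. Its lower tail gives $\mu(\tau)=\bar g-\tau+O(e^{-cM})$ for $\tau\le1-\rho_0/4$, and likewise $\tau(\beta)=(1-\beta)/\bar g+O(e^{-cM})$. The minimizer $\tau_*$ in (1) solves $\rho\tau_*=(1-\rho)\mu(\tau_*)$, so $\tau_*=(1-\rho)\bar g+O(e^{-cM})$. Hence
$$
h_M(\beta)=\frac1{4\beta M}+O(M^{-2}),\qquad
\delta_M(\rho)=\rho(2-\rho)+\frac{(1-\rho)^2}{4M}+O(M^{-2}). \tag{4}
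$$

## IV. Conclusions

With many antennas, the success probability of mixed-norm activity detection and channel estimation follows an explicit Gaussian profile. Under Rayleigh fading, the statistical dimension gives its center up to an explicit constant. Its variance is the sum of a term of order $N/M$ and a term that no number of antennas removes. This paper leaves open the exact profile for a fixed small number of antennas, and the regime $\rho\to0$.

## Appendix A: Proof of Theorems 1 and 2

Adding rows to $Q$ shrinks its null space, so the success probability is nondecreasing in $L$. It suffices to prove each theorem on a window of lengths at whose ends the argument of $\Phi$ has absolute value at least $c\sqrt N$. By unitary invariance, we may insert an independent Haar matrix in (2) and apply Proposition 2 conditionally on everything else.

*Proof of Theorem 2.* Since $Nr^{-6/5}\ge r^{-1/5}$, we may assume that $r$ is large. As $1\le\nu\le N/r$, the window $|L-S(2-\rho)|\le N/\sqrt r$ is wide enough. On it, $\beta=\rho+O(r^{-1/2})$. Propositions 1(ii) and 2 give, with probability at least $1-Cr^{-1/5}$,
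$$
\Delta=\frac1{4\beta}\Big(\frac{n\nu}S+\frac1{\beta(1-\beta)}-1\Big)+O(Nr^{-6/5})
=\frac{b(\nu)}{\rho(1-\rho)}+O(Nr^{-6/5}). \tag{5}
$$
Proposition 1(i) gives
$$
n-\mathbb ET=\frac Nd\big(L-S(2-\rho)\big),\qquad
\sqrt{\operatorname{Var}T}=\frac{\sigma(\nu)}{\rho(1-\rho)}\big(1+O(r^{-1/2})\big), \tag{6}
$$
where $d/N=\rho(1-\rho)(1+O(r^{-1/2}))$. Now apply Lemma 1 and the normal approximation for $T$. The errors are controlled by
$$
|\Phi((1+u)x+v)-\Phi(x)|\le C(|u|+|v|),\qquad |u|\le\tfrac12 . \tag{7}
$$
This proves the theorem. ∎

*Proof of Theorem 1.* We may assume that $m=\min\{M,N\}$ is large. Since $\sigma_0\asymp\sqrt{N/m}$, (4) shows that the window $|L-S(2-\rho)|\le N/\sqrt m$ is wide enough. We claim that on it, with probability at least $1-Cm^{-1/20}$,
$$
\Delta=nh_M(\beta)+\frac{b(1)}{\rho(1-\rho)}+O\big(m^{-1/20}\sqrt{N/m}\big). \tag{8}
$$

*Case $M>n^{5/6}$.* By Proposition 1(iii), we may take $r\ge cm$ and $\nu=1+S/M+O(M^{-1/2})$ in the first equality of (5). That equality does not use the window of Theorem 2. Since $Nm^{-6/5}\le Cm^{-1/10}\sqrt{N/m}$, (4) gives (8).

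*Case $M\le n^{5/6}$.* The constant in (8) is now absorbed by the error term. We compare $Y$ with a Gaussian matrix by convexity. We have $\|X\|_{2,1}^2=\inf_w\sum_j\|x_j\|^2/w_j$, the infimum being over positive probability vectors $w$. Therefore
$$
a(Y,P)^2=\sup_w\ \operatorname{tr}\big[K(K^*D_w^{-1}K)^{-1}K^*\,YY^*\big],
$$
which is convex in $YY^*$.

Write $Y=\sqrt n\,F\Sigma_1^{1/2}$ with $F^*F=I$ and $\operatorname{tr}\Sigma_1=1$. By invariance, $(F,P)$ is uniform among the pairs with $PF=0$, and is independent of $\Sigma_1$. Let $G$ be an independent matrix with $n$ independent rows distributed as $g$, and put $\Sigma_0=G^*G/\|G\|^2$. The pair $(F(G^*G)^{1/2},P)$ has the law in Proposition 3.

By Proposition 1(iii) and (F2) below, with probability at least $1-Cm^{-1/2}$ we have $\|M\Sigma_i-I\|_{\rm op}\le C\sqrt{M/n}$ for $i=0,1$. Condition on such $\Sigma_0,\Sigma_1$. Put
$$
\Sigma_u=\Sigma_0+u(\Sigma_1-\Sigma_0),\qquad |u|\le u_*:=M^{-1/10}\sqrt{n/M},
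$$
and note that $u_*\ge1$. Then $\operatorname{tr}\Sigma_u=1$ and $\|M\Sigma_u-I\|_{\rm op}\le CM^{-1/10}$. So $(\sqrt nF\Sigma_u^{1/2},P)$ is $(M/2)$-regular, and $\operatorname{tr}\Sigma_u^2=M^{-1}+O(M^{-6/5})$.

The function $A(u)=a(\sqrt nF\Sigma_u^{1/2},P)^2$ is convex and at least $1$. By Proposition 2, with probability at least $1-CM^{-1/5}$, it equals $1+1/(4\beta M)+O(M^{-6/5})$ at each of $u=0,\pm u_*$. Convexity gives
$$
\frac{A(0)-A(-u_*)}{u_*}\le A(1)-A(0)\le\frac{A(u_*)-A(0)}{u_*}.
$$
Hence $n|A(1)-A(0)|\le CM^{-1/10}\sqrt{n/M}$. Since $\Delta=n(1-1/A)$, Proposition 3 yields (8).

*The center.* Let $\beta_*$ satisfy $\tau(\beta_*)=\tau_*$. By (3), $\beta_*=\mathbb E(\|g\|-\tau_*)_+^2+\tau_*\mu(\tau_*)$. Since $n\mu(\tau_*)=S\tau_*$, we get $S+n\beta_*=N\delta_M(\rho)$.

With $k(\tau)=\mathbb E[\|g\|\mathbf 1\{\|g\|>\tau\}]$, the derivatives of $\beta$ and of $\mu(\tau)/\tau$ with respect to $\tau$ are $-k$ and $-k/\tau^2$. So $\mu(\tau)/\tau$ has derivative $\tau^{-2}$ with respect to $\beta$, and
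$$
\begin{aligned}
n-\mathbb ET-nh_M(\beta)&=\frac{1-\beta}\beta\Big(\frac{n\mu(\tau)}\tau-S\Big)
=\frac{n(1-\beta)}\beta\int_{\beta_*}^\beta\frac{\mathrm dx}{\tau(x)^2}\\
&=\frac{L-N\delta_M(\rho)}{\rho(1-\rho)}\big(1+O(m^{-1/2})\big).
\end{aligned}
$$
For $U$ as in Proposition 1(iii), the conditional standard deviation of $T$ is $\sigma_0(1+O(m^{-1/2}))/(\rho(1-\rho))$, as in (6). Lemma 1, Proposition 1(i), (7) and (8) finish the proof. ∎

## Appendix B: Proof of Proposition 1

The remaining proofs use the following standard facts.

- **(F1)** A real $\lambda$-Lipschitz function $f$ of a Haar matrix in $U(n)$ satisfies $\mathbb P\{|f-\mathbb Ef|>x\}\le2e^{-cnx^2/\lambda^2}$ [20]. For a standard Gaussian argument, the same holds without the factor $n$ [21].
- **(F2)** If $A\in\mathbb C^{k\times l}$ has independent isotropic rows with bounded subgaussian norm, then $\|A^*A/k-I\|_{\rm op}\le C\max\{\epsilon,\epsilon^2\}$ with probability at least $1-2e^{-x^2}$, where $\epsilon=(\sqrt l+x)/\sqrt k$. Also, the norm of a Hermitian form on $\mathbb C^l$ is at most twice its largest absolute value on a fixed net of $e^{Cl}$ unit vectors [21, Ch. 4].
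- **(F3)** For a vector-valued Sobolev function $f$ of a standard Gaussian vector, with Jacobian $f'$, we have $\mathbb E\|f-\mathbb Ef\|^k\le C\,\mathbb E\|f'\|^k$ for $k=2,4$ [22].
- **(F4)** The eigenvalues of $K^*K$ have density proportional to $\prod_ix_i^de^{-x_i}\prod_{i<j}(x_i-x_j)^2$, and $\mathbb E\operatorname{tr}\Omega^2=np/(d^3-d)$ [23]. Moreover, $\mathbb P\{\|\Omega\|_{\rm op}>x/n\}\le(C/x)^{d+1}$ [24].

By (F3) and (F4), $\operatorname{Var}\operatorname{tr}\Omega\le Cn^{-2}$, $\operatorname{Var}\operatorname{tr}\Omega^2\le Cn^{-4}$ and $\mathbb E\operatorname{tr}\Omega^4\le Cn^{-3}$.

(i) Let $\lambda_i=1/x_i$, and let $\theta_k$ be the eigenvalues of $U^*U$. In law, $T=\sum_{i,k}\lambda_i\theta_kE_{ik}$, with independent standard exponential variables $E_{ik}$. Let $\varphi$ be bounded and Lipschitz. Integration by parts in $E_{ik}$ gives
$$
\mathbb E[(E_{ik}-1)\varphi(T)]=\mathbb E[\lambda_i\theta_kE_{ik}\varphi'(T)].
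$$
Next integrate by parts in $x$ along $(1,\dots,1)$, a direction in which the Vandermonde factor is constant:
$$
\mathbb E[(d\operatorname{tr}\Omega-p)\varphi(T)]=\mathbb E\Big[\varphi'(T)\sum_{i,k}\lambda_i^2\theta_kE_{ik}\Big].
$$
Together these give
$$
\mathbb E[(T-Sp/d)\varphi(T)]=\mathbb E[R\,\varphi'(T)],\qquad R=\sum_{i,k}\lambda_i^2\Big(\theta_k^2+\frac{S\theta_k}d\Big)E_{ik}.
$$
The choices $\varphi=1$ and, after truncation, $\varphi(x)=x$ give the mean and $\operatorname{Var}T=\mathbb ER=w\,\mathbb E\operatorname{tr}\Omega^2$, where $w=S(\nu+S/d)$. Also
$$
\operatorname{Var}R\le w^2\big(\mathbb E\operatorname{tr}\Omega^4+\operatorname{Var}\operatorname{tr}\Omega^2\big)\le C(\mathbb ER)^2/n .
$$
The solution of Stein's equation for a half-line has derivative bounded by $1$ [25, Ch. 3]. So the Kolmogorov distance is at most $\mathbb E|R/\mathbb ER-1|\le Cn^{-1/2}$.

(ii) Outside an event of probability $CN^{-1/2}$, we have $\|\Omega\|_{\rm op}\le C/n$ and $\|K_0\|_{\rm op}^2\le Cn$. By Chebyshev's inequality we may also assume that $T$, $\operatorname{tr}\Omega$ and $\operatorname{tr}\Omega^2$ are within a factor $1+O(N^{-1/4})$ of $Sp/d$, $p/d$ and $np/d^3$. Since $Y^*Y=nH^*\Omega H/T$, the operator norm bound follows.

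Wick's formula gives
$$
\mathbb E\big[\|H^*\Omega H\|^2\mid K\big]=S\nu(\operatorname{tr}\Omega)^2+S^2\operatorname{tr}\Omega^2\ge c\|U\|_{\rm op}^4 .
$$
The Schatten 4-norm of $\Omega^{1/2}K_0^*U$ equals $\|H^*\Omega H\|^{1/2}$, and it is $Cn^{-1/2}\|U\|_{\rm op}$-Lipschitz in $K_0$. By (F1), $\|H^*\Omega H\|^2$ is within a factor $1+O(N^{-1/4})$ of its conditional mean, with the required probability. Multiply by $n/T^2$.

(iii) The bound on $\|U\|_{\rm op}$ is (F2) applied to $\sqrt MU$. The variables $|u_iu_j^*|^2$, $i<j$, are pairwise independent, with mean $1/M$ and variance at most $M^{-2}$. So $\mathbb E\nu=1+(S-1)/M$ and $\operatorname{Var}\nu\le2M^{-2}$, and Chebyshev's inequality applies.

For $M\le n^{5/6}$, write $H=\tilde H(U^*U)^{1/2}$, where $\tilde H$ is standard Gaussian and independent of $(K,U)$. By (F1) and (F2), both $\tilde H^*\Omega\tilde H/\operatorname{tr}\Omega$ and $MU^*U/S$ are within $C\sqrt{M/n}$ of $I$ in operator norm, except with probability $Cm^{-1/2}$. The last claim follows. ∎

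## Appendix C: Proof of Proposition 2

Put $\epsilon=r^{-1/5}$, $t_j=\|y_j\|-1$ and $s_j=\|y_j\|^2-1=2t_j+t_j^2$. Since $\sum_js_j=0$, we have $\sum_jt_j=-\|t\|^2/2$. Let $\Pi$ be the real orthogonal projection onto
$$
\mathcal V=\{V:PV=0,\ \langle V,Y\rangle=0\}.
$$
Call $X$ *radial* if $x_j\in\mathbb Ry_j$ for all but at most $5n/\sqrt r$ indices $j$.

For a uniform unit vector $w\in\mathbb C^n$, we have $\mathbb E[(w^*Aw)(w^*Bw)]=(\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB)/(n(n+1))$. Hence
$$
\mathbb E\|s\|^2=\frac{\|Y^*Y\|^2-n}{n+1}\le\frac nr,\qquad
\mathbb E\big[P_{11}\|y_1\|^2\big]=\frac d{n+1}. \tag{9}
$$

**Lemma 2.** *For an $r$-regular pair with $r\ge C$, the following hold with probability at least $1-C/r$.*

*(i) $\|t\|^2\le4n/r$ and $\sum_j(1+t_j^4)\mathbf 1\{|t_j|>r^{-1/4}\}\le n/r^3$.*

*(ii) Every radial $X$ satisfies $\|\Pi X\|^2=(1-\beta)\big(\|X\|^2-\langle X,Y\rangle^2/n\big)+O(\epsilon\|X\|^2)$.*

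*(iii) For all $V\in\mathcal V$ and all index sets $\mathcal I$ with $|\mathcal I|\le5n/\sqrt r$,*
$$
\sum_{j\notin\mathcal I}\operatorname{dist}(v_j,\mathbb Ry_j)^2\ge(\beta-C\epsilon)\|V\|^2 .
$$

*Proof.* (i) Both $t_j$ and $\|t\|$ are $\sqrt{n/r}$-Lipschitz in $O$, and $|t_j|\le|s_j|$. So (F1) and (9) give the first bound, together with $\mathbb P\{|t_j|>x\}\le Ce^{-crx^2}$. Markov's inequality gives the second bound.

(ii) Let $k=\lceil n/\sqrt r\rceil$. Consider all sets with $|\mathcal I|\le7k$, and all $u\in\mathbb R^n$ that vanish on $\mathcal I$ and satisfy $\|u\|\le2$ and $\|u\|_\infty\le2/\sqrt k$. Write $\bar u$ for the average of the entries of $u$. We claim that, with probability at least $1-Ce^{-ck}$, uniformly,
$$
\|P_{\mathcal I\mathcal I}-\beta I\|_{\rm op}\le C\epsilon,\qquad
\|PD_uY\|=\sqrt\beta\,\|u-\bar u\mathbf 1\|+O(\epsilon),\qquad
\|(PD_uY)_{\mathcal I}\|\le C\epsilon. \tag{10}
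$$

For a unit vector $x$, the quantity $x^*Px$ has mean $\beta$ and is $2$-Lipschitz in $O$. The nets for all $\mathcal I$ contain $e^{Ck\log r}$ points in total. So (F1) proves the first bound, because $r^{-1/4}\sqrt{\log r}\le C\epsilon$.

For the other two bounds, first fix $u$ and $\mathcal I$. The quadratic form $u\mapsto\mathbb E\|PD_uY\|^2$ is permutation invariant and vanishes at $\mathbf 1$. By (9), it equals $\frac{dn}{n^2-1}\|u-\bar u\mathbf 1\|^2$. Next, split $u$ into two vectors, each supported on at most $\lceil n/2\rceil$ coordinates outside $\mathcal I$. For either part $u'$, the rows of $PD_{u'}Y$ off the support of $u'$ are exchangeable. Hence $\mathbb E\|(PD_uY)_{\mathcal I}\|^2\le Ck/n$.

The matrix $PD_uY=OP_0O^*D_uOY_0$ is Lipschitz in $O$ with constant $3\|u\|_\infty\|Y_0\|_{\rm op}\le6r^{-1/4}$. Rounding the entries of $u$ toward zero, to multiples of $\epsilon/\sqrt n$, changes it by at most $\epsilon$. This leaves $e^{Cn\log r}$ pairs $(u,\mathcal I)$. By (F1) and a union bound, all deviations are $O(r^{-1/4}\sqrt{\log r})$. This proves (10).

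Now let $X$ be radial with $\|X\|=1$. Let $\mathcal I$ consist of its exceptional rows, its $k$ largest rows, and the rows with $|t_j|>r^{-1/4}$. Then $X=B+D_uY$, where $B$ is supported on $\mathcal I$ and $u$ is as above. By (10),
$$
\|PX\|^2=\beta\big(\|B\|^2+\|u\|^2-n\bar u^2\big)+O(\epsilon).
$$
Here $\|B\|^2+\|u\|^2=1+O(\epsilon)$. Also $\langle X,Y\rangle=n\bar u+O(\epsilon\sqrt n)$, because $\|Y_{\mathcal I}\|\le\sqrt{7k}+\|t\|$. The identity $\|\Pi X\|^2=1-\|PX\|^2-\langle X,Y\rangle^2/n$ gives (ii).

(iii) Form $X$ by keeping the rows of $V$ in $\mathcal I$ and projecting each other row onto $\mathbb Ry_j$. Then $\|X\|^2=\langle X,V\rangle=\langle\Pi X,V\rangle$. By (ii), $\|X\|^2\le(1-\beta+C\epsilon)\|V\|^2$. The sum in (iii) equals $\|V\|^2-\|X\|^2$. ∎

We now estimate $n/a=\min_{V\in\mathcal V}\|Y+V\|_{2,1}$ on the event of Lemma 2.

*Lower bound.* For a unit row $e$ and any row $x\ne0$,
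$$
\|x\|-\langle e,x\rangle\ge\frac{\operatorname{dist}(x,\mathbb Re)^2}{2\|x\|}. \tag{11}
$$
Let $\hat y_j=y_j/\|y_j\|$. For $V\in\mathcal V$,
$$
\sum_j\langle\hat y_j,y_j+v_j\rangle=n-\tfrac12\|t\|^2-\sum_jt_j\langle\hat y_j,v_j\rangle .
$$
Suppose $\|V\|\le\epsilon r^{-1/4}\sqrt n$. Bound the last sum using Lemma 2(iii) with $\mathcal I=\emptyset$. Then use (11) and Lemma 2(iii) with $\mathcal I=\{j:\|v_j\|>\epsilon\text{ or }|t_j|>r^{-1/4}\}$. This gives
$$
\|Y+V\|_{2,1}\ge n-\tfrac12\|t\|^2-\sqrt{1-\beta+C\epsilon}\,\|t\|\|V\|+\tfrac12(\beta-C\epsilon)\|V\|^2 .
$$
For large $r$, the right side exceeds $\|Y\|_{2,1}$ on the boundary of this ball. By convexity, the global minimum lies inside it. Minimizing the quadratic gives $n/a\ge n-\|t\|^2/(2\beta)-C\epsilon n/r$.

*Upper bound.* Let $u_j=\beta^{-1}t_j\mathbf 1\{|t_j|\le r^{-1/4}\}$ and $V=\Pi D_uY$. By Lemma 2(i), $\langle D_uY,Y\rangle=O(n/r)$. So Lemma 2(ii) gives
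$$
\langle D_uY,V\rangle=\|V\|^2=(1-\beta)\|u\|^2+O(\epsilon n/r).
$$
Apply $2\|x\|\le(1-u_j)\|x\|^2+(1-u_j)^{-1}$ to each row:
$$
\begin{aligned}
2\|Y+V\|_{2,1}&\le2n-\sum_ju_js_j-2\langle D_uY,V\rangle+\|V\|^2+\|u\|^2+O(\epsilon n/r)\\
&=2n-\|t\|^2/\beta+O(\epsilon n/r).
\end{aligned}
$$

The two bounds give $\Delta=\|t\|^2/\beta+O(\epsilon n/r)$. The tail bound on $t_j$ gives $\mathbb E\|t\|^2=\frac14\mathbb E\|s\|^2+O(nr^{-3/2})$. By (F1),
$$
\mathbb E\big|\|t\|^2-\mathbb E\|t\|^2\big|\le C\sqrt n/r\le Cnr^{-3/2}.
$$
Markov's inequality and (9) complete the proof. ∎

## Appendix D: Proof of Proposition 3

We construct a primal–dual pair with independent rows that satisfies the optimality conditions up to an error of bounded Frobenius norm. Lemma 2 then transfers its value to the true optimum.

Write $O_1$ for a quantity whose absolute value is bounded, on the event under consideration, by a random variable of mean at most $C(1+\sqrt n/M)$. A centered sum of $n$ independent terms, each of variance $O(M^{-2})$, is $O_1$.

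### Step 1: The nonlinearity

Put $\kappa=\beta(1-\beta)$, $\tau=\tau(\beta)$ and $\omega^2=\kappa/(\tau\mu(\tau))$. Let $\pi$ be the projection onto the ball of radius $\omega\tau$ in $\mathbb C^M$, and let $z$ have the law of $\omega g$. Define
$$
f(z)=\frac{\pi(z)-(1-\beta)z}{\kappa},\qquad \xi=f(z),\qquad a_0=\frac{\omega\tau}{1-\beta}.
$$
By (3), $\mathbb E\langle\pi(z),z\rangle=\omega^2(1-\beta)$ and $\mathbb E\|\pi(z)\|^2=\omega^2(1-\beta-\tau\mu(\tau))$. Therefore
$$
\mathbb E\langle\xi,z\rangle=0,\qquad q:=\omega^2-1=\kappa\,\mathbb E\|\xi\|^2,\qquad a_0^{-2}=1-h_M(\beta). \tag{12}
$$

The map $f$ is $C$-Lipschitz and commutes with unitary maps. The event $\|g\|\le\tau$ has probability at most $Ce^{-cM}$. Outside it,
$$
\kappa f(\omega g)=\omega\big(\tau-(1-\beta)\|g\|\big)\frac g{\|g\|}.
$$
There, $\kappa f'$ has one eigenvalue $-(1-\beta)$ and $2M-1$ eigenvalues $\tau/\|g\|-(1-\beta)$. Now $\tau=1-\beta+O(1/M)$, $\operatorname{Var}\|g\|\asymp1/M$ and $\mathbb E(\|g\|-1)^4\le CM^{-2}$. It follows that
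$$
q\asymp1/M,\qquad \mathbb E\|\xi\|^4\le CM^{-2},\qquad \mathbb E\|f'(z)\|^4\le C. \tag{13}
$$

### Step 2: Martingale increments

For $0\le u\le q$, write $z=\sqrt{1+u}\,g+\sqrt{q-u}\,g'$, where $g'$ is an independent copy of $g$. Put $\phi(u)=\kappa\,\mathbb E\|\mathbb E[\xi\mid g]\|^2$. The Hermite expansion gives
$$
\phi(u)=\sum_{k\ge1}c_k\Big(\frac{1+u}{1+q}\Big)^k,\quad c_k\ge0,\qquad \phi(q)=q,\qquad \phi'(q)=\frac{\kappa\,\mathbb E\|f'(z)\|^2}{2M}.
$$
Thus $\phi'\le C/M$ and $\phi(0)\ge q/2$. Since $\phi'(u)\ge\phi(u)/(1+u)$, we have $\phi'\asymp1/M$ on $[0,q]$.

Let $q_0=0$, $q_{t+1}=\phi(q_t)$ and $s_t=q_t-q_{t-1}$. Then $s_1\asymp1/M$, $s_{t+1}\asymp s_t/M$ and $\sum_{t\ge1}s_t=q$. Realize
$$
z=g_0+\sum_{t\ge1}\sqrt{s_t}\,g_t
$$
with independent copies $g_t$ of $g$. Let $\psi_0=\mathbb E[\xi\mid g_0]$, and let $\psi_t$, $t\ge1$, be the increments of the martingale $\mathbb E[\xi\mid g_0,\dots,g_t]$. Then $\xi=\sum_t\psi_t$ and
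$$
\mathbb E\psi_t^*\psi_t=\frac{s_{t+1}}{\kappa M}I,\qquad
\mathbb E\|\psi_t\|^4\le Cs_{t+1}^2,\qquad
\mathbb Eg_t^*\psi_t=\mathbb Eg_t^*\xi=0. \tag{14}
$$
The first identity follows from the definition of $\phi$ and unitary symmetry. The fourth-moment bound follows from (13) for $t=0$. For $t\ge1$, (F3) in the variable $g_t$, together with (13), gives the bound $C(s_t/M)^2$. For the last identity, $\mathbb E[g_t\mid z]$ is a multiple of $z$, and $\mathbb Ez^*\xi$ is a Hermitian scalar matrix whose trace vanishes by (12). Finally, since $f$ is Lipschitz,
$$
\mathbb E\big[\|\psi_t\|^2\mid g_0,\dots,g_{t-1}\big]\le Cs_t\qquad(t\ge1). \tag{15}
$$

### Step 3: Coupling with the projection

We construct independent copies $G_0=Y,G_1,G_2,\dots$ of $Y$, coupled with $P$. Applying Step 2 row by row defines $Z$, $\Xi$ and $\Psi_t$. Put $\Gamma=Z-Y$ and
$$
E_t=(P-\beta I)\Psi_t-\sqrt{s_{t+1}}\,G_{t+1},\qquad
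E=\sum_{t\ge0}E_t=(P-\beta I)\Xi-\Gamma .
$$
The coupling will satisfy
$$
\sum_{t\ge0}\big(\mathbb E\|E_t\|^2\big)^{1/2}\le C. \tag{16}
$$

*Construction.* Let $t_*=\lceil\log n\rceil$, so that $t_*M=o(n)$. At stage $t<t_*$ we have a $\sigma$-field $\mathcal F_t$. It determines $G_0,\dots,G_t$, a $P$-invariant subspace $\mathcal K_t$ of dimension $(2t+1)M$, and the restriction of $P$ to $\mathcal K_t$. Given $\mathcal F_t$, the restriction of $P$ to $\mathcal K_t^\perp$ is uniform of rank $d-tM$. Initially $\mathcal F_0$ is generated by $Y$, and $\mathcal K_0$ is its column space.

Let $\Psi_t^\parallel$ be the component of $\Psi_t$ in $\mathcal K_t$. Take a polar decomposition $\Psi_t-\Psi_t^\parallel=F_tA_t$, where $F_t$ is an $\mathcal F_t$-measurable orthonormal $M$-frame in $\mathcal K_t^\perp$. Let $\mathcal K_t'$ be the span of $\mathcal K_t$ and $F_t$. Almost surely, the spectrum of $B_t=F_t^*PF_t$ lies in $(0,1)$. So
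$$
PF_t=F_tB_t+F_t'(B_t-B_t^2)^{1/2} \tag{17}
$$
defines an orthonormal frame $F_t'$ orthogonal to $\mathcal K_t'$.

The conditional law of $P$ is invariant under unitary maps that fix $\mathcal K_t'$ pointwise. Hence $F_t'$ is uniform given $(\mathcal F_t,B_t)$. Multiply $F_t'$ by the square root of an independent Wishart matrix, and add an independent Gaussian component in $\mathcal K_t'$. This produces a copy $G_{t+1}$ of $Y$ that is independent of $(\mathcal F_t,B_t)$, and whose component orthogonal to $\mathcal K_t'$ has polar factor $F_t'$.

Let $\mathcal F_{t+1}$ be generated by $\mathcal F_t$, $B_t$ and $G_{t+1}$. Let $\mathcal K_{t+1}$ be the span of $\mathcal K_t'$ and $F_t'$. It is also the span of $\mathcal K_t$, $PF_t$ and $(I-P)F_t$, so it is invariant and $P$ is known on it. Invariance under unitary maps that fix $\mathcal K_{t+1}$ completes the induction. For $t\ge t_*$, draw $G_{t+1}$ independently.

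*Error bounds.* Let $t<t_*$. The conditional mean of $B_t$ is $(\beta+O((t+1)M/n))I$. By (F1) and (F2),
$$
\|B_t-\beta I\|_{\rm op}+\big\|F_t'-\sqrt{M/n}\,G_{t+1}\big\|_{\rm op}
\ \text{ has $L^4$ norm at most }C\sqrt{(t+1)M/n}. \tag{18}
$$
Let $F_{-1}'$ be the polar factor of $G_0$, and let $\mathcal K_{-1}'=\{0\}$. Then $\|F_{-1}'-\sqrt{M/n}\,G_0\|_{\rm op}$ likewise has $L^4$ norm at most $C\sqrt{M/n}$.

We bound $\Psi_t^\parallel$ in two parts. For $t\ge1$, the rows of $\Psi_t$ are independent and centered given $\mathcal F_{t-1}$, and this $\sigma$-field determines $\mathcal K_{t-1}'$. By (15), the component of $\Psi_t$ in $\mathcal K_{t-1}'$ has mean square at most $CtMs_t$. Next, (14) gives $\mathbb E\|G_t^*\Psi_t\|^2\le Cns_{t+1}$. With (18) and Hölder's inequality, this yields $\mathbb E\|F_{t-1}'^*\Psi_t\|^2\le C(t+1)Ms_{t+1}$. Hence
$$
\mathbb E\|\Psi_t^\parallel\|^2\le C(t+1)Ms_{\max\{t,1\}}. \tag{19}
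$$

Put $\alpha_t^2=ns_{t+1}/(\kappa M)$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so
$$
\|\Psi_t-\alpha_tF_t\|\le2\|\Psi_t^\parallel\|+\alpha_t^{-1}\|\Psi_t^*\Psi_t-\alpha_t^2I\|.
$$
By (14), the last term has mean square at most $CMs_{t+1}$. By (17) and (18),
$$
\mathbb E\big\|(P-\beta I)\alpha_tF_t-\sqrt{s_{t+1}}\,G_{t+1}\big\|^2\le C(t+1)Ms_{t+1}.
$$
Thus $\mathbb E\|E_t\|^2\le C(t+1)Ms_{\max\{t,1\}}$ for $t<t_*$. For $t\ge t_*$, we use the trivial bound $\mathbb E\|E_t\|^2\le Cns_{t+1}$. Since $s_t\le(C/M)^t$ and $M$ is large, (16) follows.

### Step 4: A cancellation

The Cauchy–Schwarz inequality bounds $\langle\Xi,E\rangle$ only by a quantity of order $\sqrt{n/M}$, which is too large. We show that
$$
\langle\Xi,E\rangle=O_1. \tag{20}
$$
Let $\Xi'=\Xi-\Psi_0$, so that $\mathbb E\|\Xi'\|^2\le Cn/M^2$. Since $P$ is Hermitian,
$$
\langle\Xi,E\rangle=\langle\Psi_0,(P-\beta I)\Psi_0\rangle+\langle\Xi',E+E_0\rangle+\langle\Xi',\Gamma+\sqrt{s_1}G_1\rangle-\langle\Xi,\Gamma\rangle .
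$$
The second term is $O_1$ by (16). The last two terms are centered sums over independent rows, so they are $O_1$ by (13) and (14).

Given $Y$, the first term has mean
$$
\frac d{n-M}\big(\|\Psi_0\|^2-\|\Psi_0^\parallel\|^2\big)-\beta\|\Psi_0\|^2 .
$$
By (F1), its conditional standard deviation is at most $C\|\Psi_0\|^2/\sqrt n$. Both quantities are $O_1$, by (19) and $\mathbb E\|\Psi_0\|^2\le Cn/M$. This proves (20).

### Step 5: Passing to the true optimum

Put $\Lambda=Z+\beta\Xi$ and $X=\Lambda-\Xi$. Their rows are $\lambda_j=\pi(z_j)/(1-\beta)$ and $x_j=(z_j-\pi(z_j))/\beta$. So $\|\lambda_j\|\le a_0$, and $\lambda_j=a_0x_j/\|x_j\|$ whenever $x_j\ne0$. By the definition of $E$,
$$
\Lambda=Y+P\Xi-E,\qquad X^\circ:=X+E=Y-(I-P)\Xi,\qquad PX^\circ=0 .
$$
Let $\ell=\langle X^\circ,Y\rangle=\|Y\|^2-\langle\Xi,Y\rangle$. Both $\zeta=\|Y\|^2/n-1$ and $\zeta'=\ell/n-1$ have mean square $O(1/(nM))$.

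Fix a small constant $\eta>0$. Call row $j$ *bad* if $\|x_j-y_j\|>\eta$ or $|\|y_j\|-1|>\eta$. By fourth moments, the number $n_0$ of bad rows has mean at most $Cn/M^2$. We work on the event where:

- $n_0\le n/M$ and $\|E\|^2\le n/M$;
- $|\zeta|,|\zeta'|\le1/2$;
- Lemma 2(iii) holds for $(\sqrt nY/\|Y\|,P)$ with $r=M/2$.

For the last item, condition on $Y^*Y$ and use (F2). The event has probability at least $1-CM^{-1/5}$.

For $V\in\mathcal V$, define
$$
J(V)=\big[a_0\|X^\circ+V\|_{2,1}-\langle\Lambda,X^\circ+V\rangle\big]-\langle E,V\rangle .
$$
The bracket is a sum of nonnegative row terms. Since $\langle\Lambda,X^\circ+V\rangle=\ell-\langle E,X^\circ+V\rangle$,
$$
\min_{\mathcal V}J=\ell\,(a_0/a-1)+\langle E,X^\circ\rangle. \tag{21}
$$

At $V=0$, the $j$th row term is at most $2a_0\|e_j\|$. If $j$ is not bad, it is at most $C\|e_j\|^2$. Hence $J(0)\le C\|E\|^2+C\sqrt{n_0}\,\|E\|$. This bound is $O_1$, and on our event it is at most $Cn/M$.

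Now let $\|V\|^2\le n/\sqrt M$. Let $\mathcal I$ consist of the bad rows and the rows with $\|e_j+v_j\|>1$, so that $|\mathcal I|\le5n/\sqrt M$. For $j\notin\mathcal I$, (11) bounds the row term below by $c\operatorname{dist}(e_j+v_j,\mathbb Rx_j)^2$. Moreover,
$$
\operatorname{dist}(e_j+v_j,\mathbb Rx_j)\ge\operatorname{dist}(v_j,\mathbb Ry_j)-C\eta\|v_j\|-\|e_j\| .
$$
For small $\eta$, Lemma 2(iii) gives $J(V)\ge c\|V\|^2-C\|E\|^2$. On the boundary of the ball this exceeds $J(0)$, because $M$ is large. By convexity, $-C\|E\|^2\le\min J\le J(0)$. So the quantity in (21) is $O_1$.

### Step 6: Evaluation

Let $W=\Lambda-Y=\Gamma+\beta\Xi=P\Xi-E$. Since $X^\circ$ and $Y$ are both orthogonal to $P\Xi$, we have the two identities
$$
\begin{aligned}
\langle X^\circ,E\rangle&=-\langle X^\circ,W\rangle=-\langle Y,W\rangle-\langle W-\Xi,W\rangle-\langle E,W\rangle,\\
\langle X^\circ,E\rangle&=\langle Y+W-\Xi+E,E\rangle=-\langle Y,W\rangle+\langle W,E\rangle-\langle\Xi,E\rangle+\|E\|^2 .
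\end{aligned}
$$
Each row of $\langle W-\Xi,W\rangle$ has mean $q-\kappa\mathbb E\|\xi\|^2=0$, so this term is $O_1$. Adding the identities and using (16) and (20) gives $\langle X^\circ,E\rangle=-\langle Y,W\rangle+O_1$.

Next, $\|Y\|^2+2\langle Y,W\rangle=\|\Lambda\|^2-\|W\|^2$ has mean $n$ by (14). Its row terms have variance $O(M^{-2})$, because $\|\lambda_j\|=a_0$ except with probability $Ce^{-cM}$. Hence $\langle Y,W\rangle=-n\zeta/2+O_1$.

Substituting in (21), and using $n|\zeta\zeta'|=O_1$, gives $a_0/a=1-\zeta/2+O_1/n$. The ratio $a_0/a$ is bounded, since $a\ge\|Y\|/\sqrt n$. Therefore
$$
\frac{\|Y\|^2}{a^2}=\frac n{a_0^2}(1+\zeta)\Big(1-\frac\zeta2\Big)^2+O_1=\frac n{a_0^2}+O_1 .
$$
By (12), $\Delta=nh_M(\beta)+O_1$. Finally, $M\le n^{5/6}$ implies $1+\sqrt n/M\le2M^{-1/10}\sqrt{n/M}$, and Markov's inequality completes the proof. ∎
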